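# A Square-Root Law for the Smoothed Complexity of Agent-by-Agent Updates in Strong Markov Potential Games

Claude

*Autonomous unpublished manuscript*

***Abstract*— Participants in an electricity marketplace can search for a Nash equilibrium of a Markov potential game by taking turns to improve their policies. Since market payoffs are never exact, we ask how long this search takes once the payoffs are slightly perturbed. For strong Markov potential games with $S$ states, a fixed discount factor, and two agents with two actions each, the answer is $2^{\Theta(\sqrt S)}$. We first show that if the stage potential has independent entries with polynomially bounded densities, then $2^{O(\sqrt S)}$ turns suffice with high probability. This holds from every initial policy and for any fixed number of joint actions. We then construct games in which component-wise value iteration, agent-by-agent policy iteration and best-response dynamics all need $2^{\Omega(\sqrt S)}$ turns from a fixed initial policy, under every reward perturbation below a radius of order $1/\sqrt S$. In these games the agents' own updates measure the perturbation and cancel it. Finally, if the initial policy may depend on the perturbation, the lower bound holds for every order of unilateral improvements, and it survives constant perturbations of the rewards and the positive transition probabilities.**

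## I. Introduction

A demand-response provider that sheds load today changes the demand that every provider faces tomorrow. Marketplaces for distributed energy resources are therefore Markov games. Narasimha, Lee, Kalathil and Shakkottai [1] model them as *strong Markov potential games* (S-MPGs), in which the discounted sum of a stage potential tracks every agent's incentives. An operator who knows the model can find a Nash equilibrium (NE) by solving one Markov decision process (MDP). For a market, the more relevant result of [1] is that the agents can reach an NE themselves, through asynchronous one-step better responses.

How long does this take? Each update is a contraction while the policy is held fixed, which suggests a geometric rate [1, Lemma 3]. But the policy does not stay fixed, and the running time depends on how often it changes. A delicate worst-case example would say little about a market, where payoffs come from noisy prices and costs. We therefore use smoothed analysis [2]: an adversary chooses the game, and its payoffs are then perturbed.

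Known results point to a fast answer. With a fixed discount factor, single-agent policy iteration is strongly polynomial [3]. In several static potential games, noise shortens exponential better-response paths to polynomial or quasi-polynomial length [4], [5]. We show that Markov potential games behave differently from both.

### Main Contributions

(i) We bound the convergence time in every S-MPG with a randomly perturbed stage potential. With $S$ states and $A$ joint actions, the high-probability bound is $4^{\sqrt{S\log_2A}}$ times a polynomial. It holds for all transition kernels and all initial policies (Theorem 1).

(ii) We prove a matching $2^{\Omega(\sqrt S)}$ lower bound for every fixed discount factor, with two alternating agents and two actions each. The initial policy is fixed in advance, and every reward may then be perturbed arbitrarily within a radius of order $1/\sqrt S$ (Theorem 2). In particular, component-wise value iteration has no convergence bound polynomial in $S$ and $\log(1/\epsilon)$, even after smoothing.

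(iii) We show that no choice of update order avoids this bound when the initial policy may depend on the perturbation. Here both rewards and positive transition probabilities may be perturbed by a constant (Theorem 3).

(iv) We separate the two sufficient conditions of [1]. Action-independent transitions give short improvement paths. Separable rewards with state-independent transitions (SER-SIT) admit the lower bound of (ii), with $2S$ actions per agent (Corollary 2).

## II. Related Work

Potential games originate with [6]. In their Markov version, an $\epsilon$-NE can be learned in time polynomial in $1/\epsilon$ [7]. Such bounds do not control the time to an exact equilibrium. Bertsekas [8] studies agent-by-agent value iteration and proves geometric convergence after the policy has stopped changing.

Exponentially long improvement paths are classical in static potential games with many players [9]. They also occur for single-agent policy iteration when the discount factor is not fixed [10], [11], [12]. Binary counters are a standard device in such lower bounds, and we use one too.

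Two smoothed lower bounds are closest to ours. Christ and Yannakakis [13] prove a $2^{\Omega(S^{1/3})}$ bound for Howard's policy iteration under total and average reward, valid for all inverse-polynomial perturbations. By [3], it has no single-agent analogue at a fixed discount factor. Michel and Scott [14] exhibit executions of 3-FLIP for Max-Cut with smoothed length $2^{\Omega(\sqrt n)}$. We take from them the idea of spending $n$ auxiliary variables to cancel noise to $n$ bits. Their executions use specially chosen moves, which the greedy rule avoids. In Theorem 2 the greedy updates carry out the cancellation, and in Theorem 3 there is only one improvement path.

Our upper bound combines independence with a union bound, in the style of [4]. Smoothed analyses of deterministic zero-sum games on graphs appear in [15], [16].

## III. Preliminaries

A Markov game has $I$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A_i$, rewards $r_i$, a transition kernel $P$ and a discount factor $\gamma\in(0,1)$. Write $S=|\mathcal S|$ and $A=|\mathcal A|\ge2$. The policies that we track are stationary and deterministic, and $\|\cdot\|$ is the maximum norm.

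For a stage potential $\phi:\mathcal S\times\mathcal A\to\mathbb R$ and a *table* $V\in\mathbb R^{\mathcal S}$, put
$$Q_V(s,a)=\phi(s,a)+\gamma\sum_{s'}P(s'|s,a)V(s'),\qquad (T_\pi V)(s)=Q_V(s,\pi(s)).$$
Applying $T_\pi$ is a *backup*. Its fixed point $\Phi^\pi$ is the potential value function. The *advantage* of $a$ at $s$ is $\Delta^\pi(s,a)=Q_{\Phi^\pi}(s,a)-\Phi^\pi(s)$.

**Definition 1** ([1]). *The game is an S-MPG if $V_i^{\pi'}-V_i^{\pi}=\Phi^{\pi'}-\Phi^{\pi}$ whenever $\pi$ and $\pi'$ differ only for agent $i$. Here $V_i^\pi$ is agent $i$'s discounted value.*

A *team*, in which $r_i=\phi$ for all $i$, is an S-MPG. A policy is an $\epsilon$-NE if no agent can gain more than $\epsilon$ at any state by deviating.

Multiplying the identity in Definition 1 by $\mathrm{Id}-\gamma P_{\pi'}$ shows that an agent's own advantage from a unilateral switch equals $\Delta^\pi$. So $\pi$ is an NE exactly when no unilateral switch has positive advantage. It is not an $\epsilon$-NE if some unilateral switch has advantage above $\epsilon$.

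**Definition 2.** *An improvement path is a sequence of policies in which, at each step, one agent changes its action at one or more states, and each change has positive advantage.*

We also consider agents whose value estimates lag behind their policies.

> **Algorithm 1: Sweep Process**
>
> **Initialize:** a policy $\pi$ and the table $V=\Phi^\pi$.
>
> Agents take **turns** in the order $1,2,\dots,I,1,2,\dots$. A turn of agent $i$ consists of a positive, finite number of **sweeps**:
>
> 1. At every state, set $\pi_i(s)$ to any maximizer of $Q_V(s,\cdot,\pi_{-i}(s))$.
> 2. Set $V\leftarrow T_\pi^kV$ for any $k\in\{1,2,\dots,\infty\}$.

One sweep per turn with $k=1$ is component-wise value iteration [1, Algorithm 2]. In a team, it is also distributed better response [1, Algorithm 4]. Taking $k=\infty$ gives agent-by-agent policy iteration, with evaluation after each agent's move. Repeating such sweeps until the agent is optimal gives best-response dynamics.

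Index Algorithm 1 by sweeps. Monotonicity of $T_\pi$ and induction give $V_t\le T_{\pi_t}V_t$ and
$$V_{t-1}\le T_{\pi_t}V_{t-1}\le V_t\le\Phi^{\pi_t}.\tag{1}$$
An improvement path also satisfies (1), with $V_t=\Phi^{\pi_t}$.

**Definition 3.** *A random stage potential is $\kappa$-smooth if its entries are independent, lie in $[-2,2]$, and have densities at most $\kappa$.*

Adding the same noise to $\phi$ and to every $r_i$ preserves the S-MPG property. Throughout, the perturbation is applied once, before play begins.

## IV. Convergence under Perturbed Payoffs

Put $m=\lceil\sqrt{S\log_2A}\,\rceil$. Call $(s,a)$ *off-policy* for $\pi$ if $a\ne\pi(s)$.

**Lemma 1.** *Let $\phi$ be $\kappa$-smooth and $\delta\in(0,1)$. Put $\beta=\delta/(4\kappa SA2^m)$ and $g=\delta/(4\kappa SA^{S+1})$. With probability at least $1-\delta$, every policy $\pi$ has fewer than $m$ off-policy pairs with $|\Delta^\pi|\le\beta$, and none with $|\Delta^\pi|\le g$.*

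Thus no policy is nearly indifferent in many places at once. While the values barely move, the agents can visit only about $2^m$ policies.

**Theorem 1.** *Fix any transition kernel, and let the stage potential of an S-MPG be $\kappa$-smooth. With probability at least $1-\delta$, the following hold simultaneously for all initial policies.*

*(a) Every improvement path contains at most $B$ policies, where*
$$B=2^m+\frac{64\,\kappa S^2A\,4^m}{(1-\gamma)^2\,\delta}.$$

*(b) In every execution of Algorithm 1, at most $B(H+I)$ turns end at a policy that is not an NE, where $H=\big\lceil\frac1{1-\gamma}\ln\frac{16}{(1-\gamma)g}\big\rceil$.*

Note that $H$ grows only linearly in $S\log A$. Both results are proved in Appendix A.

## V. Games that Remain Slow under Perturbation

The games in this section are two-agent teams. Unless stated otherwise, $\mathcal A_1=\mathcal A_2=\{0,1\}$. The *zero policy* plays $(0,0)$ everywhere.

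### A. A Counter

Fix $n\ge1$ and put
$$\lambda=\gamma^3/8000,\qquad \eta=\lambda^n,\qquad \xi=\frac{\eta}{8(n+1)},\qquad w_k=2^{n-k}.$$
The counter has states $Z_{k,e}$, for levels $1\le k\le n$ and $e\in\{0,1\}$. For an integer $p$, write $Z_{k,p}$ for $Z_{k,\,p\bmod2}$.

We describe each action by the affine function that evaluates it at a table $v$. With the constants $v(Z_{0,0})=0$ and $v(Z_{0,1})=-2^n$, define the *holds* and *gates*
$$
\begin{aligned}
H_{k,p}(v)&=v(Z_{k-1,\lfloor p/2\rfloor})+(p\bmod2)\,w_k,\\
G_{k,p}(v)&=(1-\eta)H_{k,p}(v)+\eta\big(v(Z_{n,\,pw_k-1})+2\big)-2w_k.
\end{aligned}\tag{2}
$$
These depend on $p$ only modulo 4. At $Z_{k,e}$, the joint actions $(0,0),(1,0),(1,1),(0,1)$ are, in that order,
$$H_{k,-e},\quad G_{k,2-e},\quad H_{k,2-e},\quad G_{k,4-e}.$$
So agent 1 moves between $H_{k,p-2}$ and $G_{k,p}$, and agent 2 moves between $G_{k,p}$ and $H_{k,p}$. Informally, level $k$ counts in steps of $w_k$, and each gate waits for level $n$ to catch up.

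An *approximate counter* replaces each function in (2) by an affine function of the same table entries that is within $\xi$ of it whenever $\|v\|\le2^n$.

**Lemma 2.** *Start an approximate counter at the zero policy with its exact table. Apply any sequence of backups and of unilateral switches that do not lower the evaluation of the action played. The policies visited form an initial segment of one sequence $\pi^0,\dots,\pi^D$, with $D\ge2^n$. Consecutive policies differ by a single switch, and the agents alternate. For $j<D$, the next switch gains at least $\eta/2$ at the exact table of $\pi^j$.*

The proof is in Appendix B. The tolerance $\xi$ is exponentially small, so the lemma alone says nothing about inverse-polynomial noise. The next two subsections remove the noise from within the game.

### B. A Fixed Initial Policy

**Theorem 2.** *For every $\gamma\in(0,1)$ there are $c,C>0$ such that, for all large $S$, some two-agent, two-action team with $S$ states and rewards in $[-1,1]$ has the following property. After any perturbation of the rewards by at most $c/\sqrt S$ each, no execution of Algorithm 1 from the zero policy reaches a $2^{-C\sqrt S}$-NE within $2^{c\sqrt S}$ turns.*

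The construction, in Appendix C, imitates a successive-approximation analog-to-digital converter. A timer makes the agents try each counter action in turn. A comparator state turns the sign of the remaining error into a large change of value, and a latch state stores a correction. Each pass removes a quarter of the error. Calibrating $2n$ states to $O(n)$ bits uses $O(n^2)$ latches, which explains the square root.

Independent uniform noise of radius $c/\sqrt S$ has density $O(\sqrt S)$. Theorems 1 and 2 therefore match.

**Corollary 1.** *Fix $\gamma,\delta\in(0,1)$. Over two-agent, two-action S-MPGs with $S$ states and $S$-smooth stage potentials, the worst-case number of turns that Algorithm 1 needs to reach an NE with probability $1-\delta$ is $2^{\Theta(\sqrt S)}$. This holds whether the initial policy is chosen before or after the noise.*

### C. Every Order of Updates

**Theorem 3.** *For every $\gamma\in(0,1)$ there is $c>0$ such that, for all large $S$, some two-agent, two-action team with $S$ states and rewards in $[-1,1]$ has the following property. Perturb each reward and each positive transition probability by at most $c$, keeping zero probabilities zero and the kernel stochastic. Then some initial policy has exactly one maximal improvement path. This path has at least $2^{c\sqrt S}$ steps, and the agents alternate along it.*

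The proof is in Appendix D. Theorem 1 holds for every kernel, so this exponent is also tight.

### D. The Sufficient Conditions of [1]

If transitions do not depend on actions, then $\Delta^\pi(s,a)=\phi(s,a)-\phi(s,\pi(s))$. Every improvement path then has at most $S(A-1)$ steps. The SER-SIT condition gives no such protection.

**Corollary 2.** *With $2S$ actions per agent and a suitable fixed initial policy, Theorem 2 holds for a team whose rewards and transitions do not depend on the current state. Such a team is a SER-SIT game.*

*Proof.* Let each agent announce a label in $\mathcal S$ together with a bit. If both labels equal $s$, use the reward and transition of the two bits at state $s$ in Theorem 2. Otherwise give reward $-1$ and move to the absorbing state of that construction. Initially both agents announce $(s,0)$ at state $s$. A unilateral change of label is never chosen, so the process is that of Theorem 2. ∎

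## VI. Conclusion

At a fixed discount factor and number of joint actions, noise in the stage potential limits agent-by-agent improvement to $2^{O(\sqrt S)}$ turns. Two agents with two actions each already attain this order. An operator who can change both agents' actions together solves the same games in strongly polynomial time [3].

Our lower bounds concern exact or exponentially accurate equilibria. Theorem 2 leaves the kernel unperturbed and uses exponentially small transition probabilities. Theorem 3 has neither restriction, but its initial policy depends on the perturbation. We do not know whether a single construction can combine the strengths of both.

## Appendix

### A. Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* Fix $\pi$ and condition on the entries $\phi(s,\pi(s))$, which determine $\Phi^\pi$. Each off-policy advantage is then its own entry $\phi(s,a)$ plus a constant. These advantages are therefore independent, with densities at most $\kappa$. By a union bound, the first assertion fails with probability at most
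$$A^S(SA)^m(2\kappa\beta)^m=A^S2^{-m^2}(\delta/2)^m\le\delta/2.$$
The second fails with probability at most $A^S\cdot SA\cdot2\kappa g=\delta/2$. ∎

*Proof of Theorem 1.* Assume the conclusions of Lemma 1. We first show that any sequence satisfying (1) contains at most $B$ distinct policies.

Put $\theta=(1-\gamma)\beta/4$. Group the times into blocks by the value of $\lfloor\theta^{-1}\sum_s(V_t(s)-V_0(s))\rfloor$. The tables are nondecreasing and have norm at most $2/(1-\gamma)$. So the blocks are intervals, and there are at most $1+4S/((1-\gamma)\theta)$ of them.

Let $U$ be the first table of a block. For every later time $t$ in that block, $U\le V_{t-1}\le V_t\le U+\theta$. By (1), $\|T_{\pi_t}U-U\|\le\theta$, and hence $\|\Phi^{\pi_t}-U\|\le\beta/4$. If $\pi,\pi'$ occur at two such times, then for every $s$,
$$|\Delta^\pi(s,\pi'(s))|=\big|\big((\mathrm{Id}-\gamma P_{\pi'})(\Phi^{\pi'}-\Phi^\pi)\big)(s)\big|\le\beta.$$
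For fixed $\pi$, each such $\pi'$ is determined by a subset of a fixed set of at most $m-1$ pairs. Including its first policy, the block has at most $2^m$ distinct policies. Multiplying by the number of blocks gives $B$. An improvement path never repeats a policy, so (a) follows.

For (b), let $\pi$ be a policy that is not an NE. Once $H$ sweeps have produced $\pi$, (1) and monotonicity give $V\ge T_\pi^HV_0\ge\Phi^\pi-g/4$ at all later times. Also $V\le\Phi^\pi$ whenever the policy is $\pi$.

Consider the sweeps that follow the $H$-th occurrence. An agent with no profitable switch keeps $\pi$, because all its alternatives have advantage below $-g$. An agent with a profitable switch at $s$ raises $V(s)$ above $\Phi^\pi(s)+3g/4$, after which $\pi$ cannot recur. Such an agent moves within $I$ turns. So at most $H+I$ turns end at $\pi$. ∎

### B. Proof of Lemma 2

An *event* is a pair $(k,p)$ with $0\le k\le n$ and $p\ge1$. Its *date* is $pw_k$. Order the events by date, breaking ties by increasing $k$. At each moment one event $(k^*,p^*)$, with date $t^*$, is *due*. The first event is due initially.

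The *index* of $Z_{k,e}$ is the largest $p\equiv e\pmod 2$ for which $(k,p)$ precedes the due event, or $-e$ if there is none. The state $Z_{k^*,p^*}$ is *active*. When $(0,1)$ is due, no state is active.

We maintain the following invariant, which holds initially.

- Each inactive state, of level $k$ and index $p$, plays $H_{k,p}$. Its entry equals the evaluation of that action.
- The active state plays $H_{k^*,p^*-2}$, $G_{k^*,p^*}$ or $H_{k^*,p^*}$. Its entry is within $1/2$ of $(p^*-2)w_{k^*}$.

**Entries.** Let a state of level $k$ have index $p$, and put $q=\lfloor p/2\rfloor$. If $q\ge1$, then $(k-1,q)$ precedes $(k,p)$. Also $(k,p+2)$ precedes $(k-1,q+2)$, because $p+2<2(q+2)$. So the state read by $H_{k,p}$ has index $q$ and is inactive.

By induction on $k$, each inactive entry is within $k\xi$ of $pw_k$. Likewise, $H_{k^*,p^*}$ reads an inactive state of index $\lfloor p^*/2\rfloor$. In the estimates below we omit errors of at most $(n+1)\xi=\eta/8$ per evaluation.

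**Switches from a hold.** Suppose a state plays $H_{k,p}$, which evaluates to $pw_k$. Agent 2's alternative is $G_{k,p}$. All level-$n$ entries are at most $t^*\le(p+2)w_k$. So this gate evaluates to at most $pw_k-2w_k+\eta(2w_k+2)$, and is strictly worse.

Agent 1's alternative is $G_{k,p+2}$. Put $t=(p+2)w_k$ and $f=Z_{n,t-1}$. The event $(k,p+2)$ is due or later. The events $(n,t+1)$ and $(k-1,\lfloor p/2\rfloor+3)$ come after it, so $v(f)\le t-1$ and $H_{k,p+2}(v)\le t$. There are three cases.

1. *The event $(k,p+2)$ is due.* Both bounds are equalities, and the gate evaluates to $pw_k+\eta$.
2. *$t>t^*$.* Then $(n,t-1)$ is due or later, so $v(f)\le t-5/2$. The gate evaluates to at most $pw_k-\eta/2$.
3. *$t=t^*$ and $k>k^*$.* Then $w_{k-1}$ divides $t$, and the level-$(k-1)$ event of date $t$ is due or later. So $H_{k,p+2}(v)\le t-4w_k+1/2$, and the gate evaluates to at most $pw_k-3$.

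Including the errors, the switch gains at least $\eta/2$ in case 1 and is strictly worse otherwise.

**Switches from a gate.** At $G_{k^*,p^*}$, case 1 shows that going back is strictly worse. Moving on to $H_{k^*,p^*}$ gains more than 1.

**Backups.** No action being played reads the active state. So a backup changes only the active entry, and leaves the table exact for the current policy. If the active state plays $H_{k^*,p^*}$, we let the next event become due. Otherwise its entry stays within $1/2$ of $(p^*-2)w_{k^*}$. In both cases the invariant persists.

Each event before $(0,1)$ thus takes one switch by agent 1 followed by one by agent 2. No other switch is ever available. Hence $D=2\sum_{k=1}^n(2^k-1)\ge2^n$. ∎

### C. Proof of Theorem 2

**Conventions.** These also apply in Appendix D. Constants in $O(\cdot)$ depend only on $\gamma$.

There is an absorbing *sink*, where $(0,0)$ has reward 0. We specify an action by a *formula* $b_0+\sum_{s'}b_{s'}V(s')$, with $b_{s'}\ge0$ and $\sum_{s'}b_{s'}\le\gamma$. This means reward $b_0$, a move to $s'$ with probability $b_{s'}/\gamma$, and otherwise a move to the sink. Unspecified actions are *barred*, with formula $-1$. All table entries will start above $-1/2$, so barred actions are never chosen.

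Subtracting a constant from all rewards changes no comparison. We may therefore assume that $(0,0)$ has reward exactly 0 at the sink, and that all other rewards are perturbed by at most $\rho$, where $\rho$ is twice the stated radius.

Put $\sigma_k=2^{-n}\lambda^k$. Substitute $V(Z_{k,e})=\sigma_kv(Z_{k,e})$ in (2), and multiply each level-$k$ function by $\sigma_k$. This gives the *scaled formulas*
$$C_{s,a}+\alpha_{s,a}V(\text{a level-}(k-1)\text{ state})+\alpha'_{s,a}V(\text{a level-}n\text{ state}),\tag{3}$$
with $|C_{s,a}|\le2\lambda$ and $0\le\alpha_{s,a},\alpha'_{s,a}\le\lambda$. Let $\Delta^*(s,a)$ be their advantages at the zero policy. Then $|\Delta^*|\le1$.

**Construction.** Let $L=\Theta(n)$ be the least integer with $(3/4)^L\le\gamma\sigma_n\xi/45$. Put
$$\mu=2\lambda,\qquad h=\frac{\gamma^2}{40L},\qquad d_j=\frac{h}{400}\Big(\frac34\Big)^{j-1},\qquad N=36L+n+2.$$
Take $\rho\le c_1h$, where $c_1>0$ is sufficiently small in terms of $\gamma$.

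A *round* is a turn of agent 1 followed by a turn of agent 2. There are $4L$ *tests*. Test $\ell$ occupies rounds $9\ell-8,\dots,9\ell$, which we call its steps $1,\dots,9$. Consecutive groups of four tests form $L$ *laps*, and each lap tests each of the four joint actions once.

Besides the counter states, the game has timers $\tau_1,\dots,\tau_N$, a trigger $u$ and a padding state $o$. For each counter state $s$, it also has a comparator $c_s$ and latches $y_{s,1},\dots,y_{s,4L}$. With $V(\tau_0):=1$, the formulas are as follows.

| State | off $=(0,0)$ | mid $=(1,0)$ | on $=(1,1)$ |
|---|---|---|---|
| $\tau_r$ | $0$ | $\frac\gamma2\big(V(\tau_{r-1})-\frac12\big)$ | $1$ |
| $u$ | $0$ | $\gamma\big(V(\tau_N)-\frac12\big)$ | barred |
| $c_s$ | $F+\frac\gamma4V(s)$ | $F+\frac\gamma4R$ | $h+F'$ |
| $y_{s,\ell}$ | $\frac\gamma2V(\tau_{9\ell-2})$ | $\frac\gamma2\big(V(c_s)-(2\ell+\frac12)h\big)$ | $\gamma$ |

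A *pulse* of size $x$ in round $r$ is a term $xV(\tau_r)$. The expressions $F,F',R$ are sums of pulses, specified below.

Let $K$ consist of $o$ and the counter states. At $o$, action $(0,0)$ has formula $\mu V(o)+\frac{d_1}2V(u)$. At a counter state $s$, the formula of $a$ is the sum of:

- the linear part of (3);
- a multiple of $V(o)$ that brings the total coefficient on $K$ to exactly $\mu$;
- the term $\frac{d_1}2\big(1+\Delta^*(s,a)\big)V(u)$;
- the pulses and latch terms described next.

Suppose test $\ell$ lies in lap $j$ and tests action $a$, and put $d=d_j$. Two joint actions are *adjacent* to $a$, differing from it for one agent, and one is *opposite*. The formula of $a$ at $s$ contains $\frac{4d}{3\gamma}V(y_{s,\ell})$. The test has these pulses, the same at every counter state.

| Step | $a$ | each adjacent action | opposite action | $R$ | $F$ | $F'$ |
|---|---|---|---|---|---|---|
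| 1 | $6d$ | $3d$ | 0 | $6d$ | $2h$ | 0 |
| 4 | 0 | 0 | 0 | 0 | 0 | $2h$ |
| 9 | 0 | $4d$ | $7d$ | $d$ | 0 | 0 |

Finally, round $36L+1$ has a pulse $6d_{L+1}$ on $(0,0)$ and pulses $3d_{L+1}$ on its adjacent actions. Every formula has coefficient sum at most $\gamma$, and there are $O(n^2)$ states.

**Part 1: timers and latches.** The zero policy has unperturbed reward 0 everywhere, so all entries start at $O(\rho)$. They never decrease.

At $\tau_r$, mid is worse than off until $\tau_{r-1}$ is on, and it then evaluates to $\gamma/4+O(\rho)$. Thus $\tau_r$ moves to mid and then to on in round $r$, and its entry changes in no other round. A pulse of size $x$ adds $x(1+O(\rho))$ during its round. Similarly, $V(u)$ changes exactly once, in round $N+1$, by $\gamma/2+O(\rho)$.

The pulses and the latch of one test add at most $8d$ to any counter formula, and $\sum_jd_j\le4d_1$. Hence the bounds
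$$V(\tau_r),V(u)\le1+\rho,\qquad V(y_{s,\ell})\le\gamma+\rho,\qquad V(c_s)\le\tfrac12,\qquad V\le140d_1\text{ on }K$$
are preserved by every backup, whatever the policy.

It follows that in steps 2–9 of test $\ell$, off and mid at $c_s$ evaluate to within $h/8$ of $2\ell h$. The on action is within $h/8$ of $(2\ell-1)h$ before step 4, and within $h/8$ of $(2\ell+1)h$ after it.

Consequently, the entry of $y_{s,\ell}$ does not change before step 7 of its test unless $c_s$ plays on in step 4 or later. After step 7, its mid action is permanently worse than both off and on. So by the end of step 8 its entry is final: $\gamma+O(\rho)$ if it is on, and $\gamma/2+O(\rho)$ if it is off.

In total, a test nominally adds $7d$ to $R$ and to each untested action. It adds $7d+d/3$ to the tested action if the latch ends on, and $7d-d/3$ otherwise.

**Part 2: calibration.** Fix a counter state $s$, and write $Q_a=Q_V(s,a)$. Define $\tilde R$ by
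$$Q_V(c_s,\text{mid})-Q_V(c_s,\text{off})=\tfrac\gamma4\big(\tilde R-V(s)\big).$$
The term $F$ cancels exactly, so $\tilde R-R$ is a constant of size $O(\rho)$. We claim that at the start of lap $j$, with $d=d_j$, every counter state satisfies
$$|Q_a-\tilde R|\le d\ \text{ for all }a,\qquad V(s)\ge\tilde R-4d.\tag{4}$$
Here $j=L+1$ denotes the end of the last lap. The claim holds for $j=1$ because $c_1$ is small. Assume it for some $j\le L$, and let $x_a$ be the value of $Q_a-\tilde R$ at the start of that lap.

Let $Y$ be the largest increase of an entry on $K$ during the lap. By Part 1, only this lap's pulses and latches change. Since $V(s)\le\max_aQ_a$, (4) gives $Y\le5d+32d+\mu Y$, so $Y\le40d$. Interaction within $K$ thus changes each $Q_a$ by at most $40\mu d\le d/100$. Noise in the pulses and latches contributes $O(\rho)d\le d/100$. Hence $Q_a-\tilde R$ equals $x_a$ plus the nominal additions, up to an error of $\zeta=d/50$.

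We show, test by test, that the correction moves $x_a$ into $[-2d/3,2d/3]$. Consider the test of $a$. In steps 2–8, action $a$ is strictly better than its adjacent actions, and they are strictly better than the opposite action, because $3d>2(d+\zeta)$. So $s$ plays $a$ from the end of step 2 through step 8. During that time $V(s)-\tilde R\ge x_a-\zeta$. Also $V(s)-\tilde R\le x_a+\zeta$ until the latch entry changes. By the end of step 2, the comparator is at off or mid.

- If $x_a>\zeta$, the comparator is off after step 3 and stays off through step 8. The latch ends off, and the correction is $-d/3$.
- If $x_a<-\zeta$, the comparator is at mid after step 3 and is on by the end of step 5. The latch is on by the end of step 6, and the correction is $+d/3$.
- If $|x_a|\le\zeta$, either correction is acceptable.

At the end of the lap, $|Q_a-\tilde R|\le2d/3+\zeta\le d_{j+1}$. During the last test, $V(s)\ge\tilde R-d-\zeta$. After that, $\tilde R$ rises by only $d(1+O(\rho))$. Hence $V(s)\ge\tilde R-3d=\tilde R-4d_{j+1}$, which proves (4).

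**Part 3: starting the counter.** The same drift estimate applies to the remaining rounds, with $d=d_{L+1}$. From the end of round $36L+2$ until $V(u)$ jumps, every counter state plays $(0,0)$, and $|Q_a-Q_{(0,0)}|\le9d_{L+1}$ for all $a$. Within $K$, holds read only the preceding level and $o$, whose entry has been constant. So by the end of round $N$, the table on $K$ is exact for the zero policy. Call it $V^\circ$.

The jump of $V(u)$ adds $J+J\Delta^*(s,a)$ to each counter formula and $J$ to the formula of $o$. The number $J\ge\gamma d_1/5$ is the same everywhere, because it comes from a single state. Afterwards, no entry outside $K$ that $K$ reads ever changes.

We may discard the common term $J$. Every unbarred formula on $K$ has total coefficient $\mu$ on $K$, and backups are simultaneous. So this term shifts all entries on $K$ equally and affects no comparison at a counter state.

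Let $v^0$ be the exact table of (2) at the zero policy. At level $k$, put
$$v=v^0+\frac{V-V^\circ}{J\sigma_k}.$$
In these coordinates, each action is evaluated by its function in (2), plus a constant of size at most $9d_{L+1}/(J\sigma_n)\le\xi$. The system is therefore an approximate counter at the zero policy with its exact table.

By Lemma 2, at least $2^n$ switches remain, and each turn makes at most one. Before the last of them, the policy has a unilateral switch with advantage at least $J\sigma_n\eta/2=2^{-O(n)}$. Before the trigger switches, either it or a timer has a switch with advantage at least $\gamma/8$.

To finish, take $n=\lfloor c_2\sqrt S\rfloor$ with $c_2$ small, and pad the game to $S$ states with states that lead to the sink. The allowed radius is $\Theta(h)=\Theta(1/\sqrt S)$. ∎

### D. Proof of Theorem 3

Put $M=\lceil4/\gamma\rceil$. Let $L=O(n)$ be the least integer with $3(0.55)^{L-1}\le\sigma_n\xi$.

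Give each counter action $(s,a)$ the reward $C_{s,a}-\gamma^2/20$ and a deterministic move to the first of its own $L$ *rung* states. At a rung, action $(0,0)$ has reward 0. It leads with probability $1/2$ to the next rung, or to the sink after the last. It leads with probability $1/(6M)$ to each of $3M$ *selector* states belonging to that rung.

Each rung has $M$ selectors of each of three kinds. At any selector, $(0,0)$ is called *open*: it has reward 0 and leads to the sink. Action $(1,1)$ is called *closed*, and acts as follows.

1. In the first kind, it has reward 0 and leads to the level-$(k-1)$ state in (3).
2. In the second kind, it has reward 0 and leads to the level-$n$ state in (3).
3. In the third kind, it has reward 1 and leads to the sink.

If a term is absent from (3), the corresponding selectors lead to the sink and are left open. The actions $(0,1)$ and $(1,0)$ are barred, so a selector keeps its initial setting along any improvement path. The game has $O(n^2)$ states.

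Take $\rho\le\min\{1/(60M),(1-\gamma)\gamma^2/20\}$, and fix any perturbation. Each probability is within 10% of its unperturbed value. Under exact evaluation, we can eliminate the rungs and selectors. This leaves, for each $(s,a)$, an affine function of the form (3) whose coefficients depend on the selector settings.

Closing a selector of the first, second or third kind adds a positive *increment* to $\alpha$, to $\alpha'$ or to the constant term, respectively. For each kind, the sum of the increments in one rung, divided by the largest increment in the preceding rung, is at least
$$M\cdot0.45\gamma\cdot\frac{0.9\cdot0.95}{1.1\cdot1.05}>1.$$
In the first rung, the increments sum to at least $0.15\gamma^3\ge\lambda$ for each of the first two kinds, and to at least $\gamma^2/10$ for the third.

Given a target between 0 and the first-rung sum, scan the selectors of that kind rung by rung. Close each one whose increment does not overshoot the target. After a rung, the remainder is at most that rung's largest increment, and hence at most the next rung's sum. The final remainder is therefore at most $(0.55)^{L-1}$.

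Use this procedure first for the targets $\alpha_{s,a}$ and $\alpha'_{s,a}$. With all selectors of the third kind open, the constant term is then within $\rho/(1-\gamma)$ of $C_{s,a}-\gamma^2/20$. Its shortfall from $C_{s,a}$ lies in $[0,\gamma^2/10]$, so the same procedure corrects it.

Start from these selector settings, with $(0,0)$ at all other states. By the choice of $L$, dividing the level-$k$ functions by $\sigma_k$ gives an approximate counter. Lemma 2 now gives a unique maximal improvement path, with at least $2^n$ steps and alternating agents. Taking $n=\Theta(\sqrt S)$ and padding as before completes the proof. ∎
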